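\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Nearly Instance-Optimal Row Sampling for\\Constrained Active Linear Regression}
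\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the constrained least-squares problem $\min_{x\in\cC}\norm{Ax-b}_2^2$, where $A\in\RR^{n\times d}$ and $\cC$ are known and each entry of $b$ costs one query. By enclosing $\cC$ in an ellipsoid, Gajjar, Kumar, Makkar, Musco and Zhou obtain a $(1+\eps)$-approximation from $O(\deff\log d/\eps^2)$ non-adaptive queries, or $O(\deff\log d+\deff/\eps)$ when $\cC$ is convex, where $\deff$ is an effective dimension. We replace the effective dimension by a localized and reweighted Gaussian width. The resulting bound is always $O(\deff/\eps^2)$, or $O(\deff/\eps)$ for convex sets, with no $\log d$ factor, and it can be exponentially smaller. Its dependence on the failure probability is $\log(1/\delta)$ in place of $1/\delta$. We then prove a lower bound in terms of the same width for \emph{every} design with sufficiently repeated rows and \emph{every} compact constraint set, convex or not. Together, these results determine the non-adaptive query complexity up to logarithmic factors in the number of queries and in the accuracy. None of these factors involves $n$ or $d$.
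\end{abstract}

\section{Introduction}

In \emph{active constrained linear regression}, a matrix $A\in\RR^{n\times d}$ and a set $\cC\subseteq\RR^d$ are known, while an arbitrary vector $b\in\RR^n$ is accessible only through queries to its entries. Put
\[
\cL(x)=\norm{Ax-b}_2^2,\qquad \opt=\min_{x\in\cC}\cL(x).
\]
The task is to find $\hat x\in\cC$ with $\cL(\hat x)\le(1+\eps)\opt$, with probability at least $1-\delta$, using few queries. An algorithm is \emph{non-adaptive} if it selects all its queries before seeing any label.

\textbf{Existing work on active regression.}
Without constraints, leverage score sampling uses $O(d\log d+d/\eps)$ labels \cite{Sarlos,CP}, and Chen and Price \cite{CP} attain the optimal $O(d/\eps)$. For a ridge penalty, Devvrit, Rajaraman and Awasthi \cite{DRA} replace $d$ by the statistical dimension. Christoffel sampling extends leverage scores to nonlinear model classes \cite{ACD}.

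\textbf{Bounds from outer ellipsoids.}
The closest work is that of Gajjar, Kumar, Makkar, Musco and Zhou \cite{GKMMZ}. For an ellipsoid $\cE(c,Q)=\{x:(x-c)^\top Q(x-c)\le1\}$ containing $\cC$, they set
\[
d_\lambda(A;Q)=\tr\big(A(A^\top A+\lambda Q)^{-1}A^\top\big).
\]
Their effective dimension $\deff$ is the infimum of this quantity over admissible $Q$, with $\lambda$ at most a small multiple of $\eps\,\opt$. Given a constant-factor estimate of $\opt$, their main results \cite[Theorems 6 and 8]{GKMMZ} use
\begin{equation}\label{eq:old}
O\Big(\frac{\deff}{\eps^2}\Big(\log\frac d\delta+\frac1\delta\Big)\Big)
\qquad\text{and}\qquad
O\Big(\deff\log\frac d\delta+\frac{\deff}{\eps\delta}\Big)
\end{equation}
non-adaptive queries for arbitrary and convex sets, respectively. Their lower bounds concern a hypercube and certain ellipsoids, under a repeated identity design. They ask for sharper bounds for sets that ellipsoids approximate poorly, such as simplices and $\ell_p$ balls, and for the right lower-bound measure for general designs.

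\textbf{Gaussian widths.}
Widths control the size of dense sketches for convex programs \cite{PW}, but such sketches read all of $b$. In linear bandits, Katz-Samuels, Jain, Karnin and Jamieson \cite{KJKJ} choose samples to minimize the width of differences of arms divided by their estimated gaps, and refine these estimates in rounds. We borrow both ideas. Related designs appear in active classification \cite{KZJJ} and approximate best-arm identification \cite{MXJ}. In \cite{KJKJ}, the noise has the same known scale at every query, the design is updated adaptively, and the lower bound by the width is for a particular estimator. Here an adversary can concentrate the whole residual on a few rows, and we seek a lower bound for all non-adaptive algorithms.

\textbf{Our proposed measure.}
We take the gap-normalized differences of feasible predictions, discard a component of small Euclidean norm, and measure the Gaussian width of what remains under the least favorable allocation of noise to rows. Minimizing the squared width over sampling distributions gives a number $\Gamma(\sigma,\eps)$, where $\sigma^2$ is the estimate of $\opt$.

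\subsection{Our contributions}

\textbf{An upper bound for arbitrary constraints.}
Theorem~\ref{thm:upper} gives a non-adaptive algorithm whose cost is governed by $\Gamma$ at logarithmically many scales. For convex sets, it uses $\Gamma(\sigma,\eps)$ queries up to factors logarithmic in $\Gamma$, $1/\eps$ and $1/\delta$.

\textbf{Improved explicit bounds.}
Corollary~\ref{cor:ellipsoid} improves the two bounds in \eqref{eq:old}, under the same assumptions, to
\[
O\big(\deff\,\eps^{-2}\log(1/\delta)\big)\qquad\text{and}\qquad O\big(\deff\,\eps^{-1}\log(1/\delta)\big).
\]
The gain can be much larger. When $\opt=\Theta(1)$, we use $O(\eps^{-4})$ queries on an ellipsoid with $\deff=\Omega(\sqrt d)$, and $O(\eps^{-2}\log d)$ queries on an $\ell_1$ ball with $\deff=\Omega(d)$.

\textbf{A lower bound for every design and constraint set.}
Suppose the rows of $A$ are repeated sufficiently often, and some non-adaptive algorithm attains accuracy $\eps$ with $m$ queries when $\opt=\Theta(\sigma^2)$. Theorem~\ref{thm:lower} shows that
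\[
\Gamma\big(\sigma,\,C\eps\log(2m)\big)\le Cm\log(m/\eps).
\]
For any fixed $\kappa>0$, the loss in accuracy can be made constant if $m$ on the right is replaced by $m^{1+\kappa}$. This is our main technical result. With the upper bound, it answers both questions above for non-adaptive algorithms, up to the stated logarithms.

\section{Preliminaries}

\textbf{Notation.}
We assume that $A$ has full column rank, with rows $a_i$, and that $\cC$ is nonempty and compact, as it is in \eqref{eq:old}. We work with the set of predictions $K=A\cC$ and write $D$ for its diameter. The Euclidean norm is $\norm\cdot$ and its unit ball in $\RR^n$ is $B$. For a nonempty bounded set $U$, put $\norm v_U=\sup_{t\in U}|\ip tv|$. The letter $C$ denotes absolute constants, which we do not optimize.

The \emph{gap} of $z\in K$ with respect to $u\in\RR^n$ is
\[
\psi_u(z)=\norm{z-u}^2-\dist(u,K)^2\ge0 .
\]
Thus $\psi_b(Ax)=\cL(x)-\opt$. Expanding squares gives, for $z,z'\in K$ and $u,v\in\RR^n$,
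\begin{equation}\label{eq:gap}
\psi_v(z)-\psi_v(z')=\psi_u(z)-\psi_u(z')-2\ip{v-u}{z-z'} .
\end{equation}
Unless stated otherwise, our algorithms receive $\sigma>0$ with $\opt\le\sigma^2$ and achieve excess loss $\eps\sigma^2$. A constant-factor estimate of $\opt$ turns this into relative error.

\textbf{Row sampling model.}
All sampling distributions $p$ on $[n]$ have positive entries. For independent draws $i_1,\dots,i_m$ from $p$, the sampling matrix $S$ has rows $e_{i_l}^\top/\sqrt{mp_{i_l}}$, so that $\EE S^\top S=I$.

\textbf{Tools.}
The following is a consequence of \cite[Theorem 1.1]{CP} and Markov's inequality.

\begin{lemma}[Chen and Price]\label{lem:cp}
For every affine subspace $V\subseteq\RR^n$, a non-adaptive algorithm with $O(\dim V)$ queries returns $v$ such that $\norm{v-b}\le2\dist(b,V)$ with probability at least $0.9$.
\end{lemma}

We also use three standard facts \cite[Chapters 4 and 6]{LT}. Let $X_l$ be i.i.d., let $\zeta_l$ be independent random signs, and put $\mathcal R=\EE\sup_f\sum_l\zeta_lf(X_l)$ for a class of functions $f$. \emph{Symmetrization} gives $\EE\sup_f\sum_l(\EE f-f(X_l))\le2\mathcal R$. \emph{Gaussian comparison} bounds $\mathcal R$ by $\sqrt{\pi/2}$ times the same expression with standard Gaussians in place of signs. \emph{Contraction} says that composing every $f$ with a fixed $L$-Lipschitz function multiplies $\mathcal R$ by at most $L$.

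\section{Width-informed sampling}

The effective dimension depends on $A$ only through $A^\top A$. The next example shows that no quantity with this property can describe the query complexity.

\begin{example}[A limitation of outer ellipsoids]\label{ex:l1}
Let $\cC$ be the unit $\ell_1$ ball, $A^\top A=I_d$ and $\opt=\Theta(1)$. An ellipsoid containing $\pm e_j$ has $Q_{jj}\le1$, so
$d_\lambda(A;Q)\ge d^2/\tr(I+\lambda Q)\ge d/(1+\lambda)$. Hence $\deff=\Omega(d)$.

If $A=I_d$, then $\Omega(d)$ queries are indeed necessary. For $b=2e_j$, a $2$-approximation has $\hat x_j>1/2$ and so identifies $j$. If $A$ is instead a Hadamard matrix divided by $\sqrt d$, Corollary~\ref{cor:type} below shows that $O(\eps^{-2}\log d)$ queries suffice.
\end{example}

\subsection{The sampling width}

\begin{definition}[Sampling width]\label{def:width}
Let $g_1,\dots,g_n$ be independent standard Gaussians. For a distribution $p$ and a nonempty bounded $U\subseteq\RR^n$, let
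\[
w_p(U)=\sup_{\norm\nu\le1}\EE\norm{G_{p,\nu}}_U,
\qquad G_{p,\nu}=\big(g_i\nu_i/\sqrt{p_i}\big)_{i\in[n]} .
\]
For $u\in\RR^n$ and $\tau>0$, let
\[
T(u,\tau)=\Big\{\frac{z-z'}{\psi_u(z)+\psi_u(z')+\tau}:z,z'\in K\Big\}.
\]
Fix $\eta=2^{-12}$. For $\sigma,\eps>0$, define
\[
\Gamma(\sigma,\eps)=\inf_p\ \sup_{u:\,\dist(u,K)\le4\sigma}\ \inf\big\{w_p(U)^2:\ \sigma T(u,\eps\sigma^2)\subseteq U+\eta B\big\}
\]
and $\Gamma^*(\sigma,\eps)=\sup_{s\ge\sigma}\Gamma(s,\eps)$.
\end{definition}

The vector $\nu$ describes how the residual is spread over the rows. The denominator in $T$ reflects that clearly suboptimal points need only be compared roughly. The term $\eta B$ accounts for directions on which the bound $\opt\le\sigma^2$ already gives enough information.

Replacing $U$ by $[0,1]U$ preserves $w_p(U)$, so $\Gamma$ is non-increasing in $\eps$.

\subsection{Constrained regression from width-informed sampling}

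Algorithm~\ref{alg:main} maintains a feasible prediction $y$ and a surrogate $u$ for the response vector. The subroutine $\textsc{Estimate}(s,\gamma;y,u)$, constructed in Lemma~\ref{lem:estimate}, samples from a distribution that nearly attains $\Gamma(s,\gamma)$. It estimates the residual $b-y$ along the directions $T(u,\gamma s^2)$ and returns a new surrogate. Its sampling distribution does not depend on $y$ or $u$, so the queries of all rounds can be made together at the start. Estimating residuals from fresh importance samples is also the basis of the descent method in \cite{GNT}.

\begin{algorithm}[ht]
\caption{Width-informed sampling}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Given:} $A$, $\cC$, $\sigma$, $\eps$, $\delta$, an affine subspace $V$, and $\Delta,h,k$ as in Theorem~\ref{thm:upper}.
\State Use regression on $V$ to find $y\in K$ with $\norm{y-b}\le5(\sigma+\Delta)$.
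\For{$j=h,\dots,1$}
\State $y\gets$ a point of $K$ nearest to $\textsc{Estimate}(2^j\sigma,1;y,y)$.
\EndFor
\State $u\gets y$.
\For{$j=k,\dots,0$}
\State $u\gets\textsc{Estimate}(\sigma,2^j\eps;y,u)$.
\EndFor
\State \Return $\hat x\in\argmin_{x\in\cC}\norm{Ax-u}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\cC$ be compact, $\eps\in(0,1]$, $\delta\in(0,1/2)$ and $\opt\le\sigma^2$. For any affine subspace $V\subseteq\RR^n$, put
\[
\Delta=\max_{z\in K}\dist(z,V),\qquad h=\lceil\log_2(2+2\Delta/\sigma)\rceil,\qquad k=\lceil\log_2(1/\eps)\rceil .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat x\in\cC$ with $\cL(\hat x)\le\opt+\eps\sigma^2$. It is non-adaptive and makes at most
\[
C\log\frac1\delta\,\Big[\dim V+\sum_{j=1}^h\Gamma(2^j\sigma,1)\log(j+2)+\sum_{j=0}^k\Gamma(\sigma,2^j\eps)\log(j+2)\Big]
\]
queries. In particular, $O\big(\Gamma^*(\sigma,\eps)\,\Lambda\log\Lambda\,\log(1/\delta)\big)$ queries suffice, where $\Lambda=\log_2(4/\eps+D/\sigma)$.
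\end{theorem}

\textbf{Proof sketch.}
By \eqref{eq:gap}, the gaps depend on $b$ only through linear forms, so the refinement rounds need no subspace embedding. After symmetrization, the error in estimating these forms is a mixture of multiples of the vectors $G_{p,\nu}$, and is therefore controlled by $w_p$. If $\psi_u\le2\psi_b+O(\tau)$, an accurate estimate along $T(u,\tau)$ gives a new surrogate satisfying the same inequality with a smaller additive error. Appendix~\ref{app:upper} has the full proof.

The estimate of $\opt$ can be replaced by a lower bound, at the cost of further logarithms.

\begin{corollary}\label{cor:unknown}
For any $\sigma>0$, there is a non-adaptive algorithm with $O\big(\Gamma^*(\sigma,\eps/16)\Lambda^2\log\Lambda\,\log(\Lambda/\delta)\big)$ queries such that, for every $b$, with probability at least $1-\delta$ its output $\hat x\in\cC$ has $\cL(\hat x)\le\opt+\eps\max\{\opt,\sigma^2\}$.
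\end{corollary}

\subsection{Improved bounds for ellipsoids, norm balls and convex sets}

Each bound in this subsection is a number of queries that suffices for the guarantee of Theorem~\ref{thm:upper}. The proofs are in Appendix~\ref{app:explicit}.

\begin{corollary}[Outer ellipsoids]\label{cor:ellipsoid}
Suppose $\cC\subseteq\cE(c,Q)$ with $Q\succ0$, and let $\alpha_1,\dots,\alpha_d$ be the singular values of $AQ^{-1/2}$. Put $q=1$ if $\cC$ is convex and $q=2$ otherwise. Then $O(M_q(\sigma,\eps)\log(1/\delta))$ queries suffice, where
\[
M_q(\sigma,\eps)=\sum_{j:\ \alpha_j>\eta\eps\sigma/2}\min\Big\{\frac1{\eps^q},\ \frac{\alpha_j^2}{\eps^2\sigma^2}\Big\}.
\]
Moreover, $M_2\le2d_{\sigma^2}(A;Q)/\eps^2$ and $M_1\le2d_{\eps\sigma^2}(A;Q)/\eps$. Hence $O(\deff\,\eps^{-q}\log(1/\delta))$ queries suffice.
\end{corollary}

The larger regularization $\sigma^2$ in the nonconvex case can also be extracted from the proof in \cite{GKMMZ}. A truncation of the short axes appears in their lower bound, but not in their upper bounds. To see its effect, let $\cC$ be an ellipsoid with $\alpha_j=j^{-1/4}$, and let $\opt$ and $\sigma$ be $\Theta(1)$. Then $\deff=\Omega(\sqrt d)$, whereas $M_1=O(\eps^{-4})$ for every $d$.

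\begin{corollary}[Norm balls]\label{cor:type}
Suppose $\cC$ lies in the unit ball of a norm whose dual satisfies $\EE\norm{\sum_ig_ix_i}_*^2\le\kappa\sum_i\norm{x_i}_*^2$ for all finite families $(x_i)$. Then
\[
O\Big(\frac{\kappa\sum_i\norm{a_i}_*^2}{\eps^2\sigma^2}\log\frac1\delta\Big)
\]
queries suffice.
\end{corollary}

One can take $\kappa=O(\log2d)$ for simplices, $\ell_1$ balls and nuclear norm balls, and $\kappa=O(1/(r-1))$ for $\ell_r$ balls with $1<r\le2$ \cite{LT,Tropp}. For convex sets, bounds of this form are familiar from mirror descent with importance sampling \cite{NY,ZZ}. The corollary shows that $\Gamma$ captures them, also for nonconvex subsets. The Hadamard design of Example~\ref{ex:l1} has $\sum_i\norm{a_i}_\infty^2=1$.

For convex sets, both the supremum over scales and the diameter disappear from the general bound.

\begin{corollary}[Convex sets]\label{cor:convex}
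If $\cC$ is convex, then $\Gamma^*=\Gamma$, and $O\big(\Gamma(\sigma,\eps)\Lambda'\log\Lambda'\,\log(1/\delta)\big)$ queries suffice, where $\Lambda'=\log_2(4/\eps+\Gamma(\sigma,\eps))$.
\end{corollary}

\section{Lower bounds}

Reading all of $b$ always solves the problem, so a general lower bound needs a large pool of rows. As in \cite{GKMMZ}, we obtain one by repetition. Let $A^{(N)}$ consist of $N$ stacked copies of $A/\sqrt N$. Repetition preserves $A^\top A$ and does not increase $\Gamma$ (Lemma~\ref{lem:repeat}), so our upper bounds hold for every $A^{(N)}$. Below, $\Gamma$ always refers to the original pair $(A,\cC)$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Lower bound for arbitrary feasible sets}

\begin{theorem}\label{thm:lower}
Fix any $A$, any compact $\cC$, $\sigma>0$ and $\eps\in(0,1/2]$. Put $s=2^{15}\sigma$, and let $N\ge(D/(\eps\sigma))^2$ be a positive integer. Suppose that a randomized non-adaptive algorithm for $(A^{(2N)},\cC)$ makes at most $m\ge1$ queries and, for every response vector with $s^2/2\le\opt\le s^2$, returns a feasible $(1+\eps)$-approximation with probability at least $2/3$. Then, for every integer $1\le J\le\log_2(2m)$,
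\[
\Gamma(\sigma,\,2^{34}J\eps)\le C\,m^{1+1/J}\log(m/\eps).
\]
\end{theorem}

\textbf{Proof sketch.}
A general $K$ offers no obvious hypercube on which to apply Assouad's lemma. We instead use the algorithm to construct the sets $U$ in Definition~\ref{def:width}. If a perturbation of the response is randomly rounded to a coarse grid, the algorithm sees few nonzero grid values and hence has few possible outputs. Each grid thus gives a short list that contains an approximate minimizer for every sufficiently small perturbation. By the minimax theorem, each point of $K$ is close to a convex combination of the list, and the error is paid for by a decrease in its gap. We chain these approximations over $J+1$ grids. The gaps telescope, which produces the denominator in $T(u,\tau)$.

\subsection{The non-adaptive query complexity}

Let $m^*=m^*(\sigma,\eps)$ be the least positive integer with the following property. For every $N$ and every $s\ge\sigma$, some non-adaptive algorithm for $(A^{(N)},\cC)$ makes at most $m^*$ queries and returns a feasible $(1+\eps)$-approximation with probability at least $2/3$ whenever $s^2/2\le\opt\le s^2$.

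\begin{corollary}\label{cor:character}
For every $A$, compact $\cC$, $\sigma>0$ and $\eps\in(0,1/2]$,
\[
\frac{\Gamma^*\big(\sigma,\,C\eps\log(2m^*)\big)}{C\log(m^*/\eps)}
\ \le\ m^*(\sigma,\eps)\ \le\ 1+C\,\Gamma^*(\sigma,\eps/2)\,\Lambda\log\Lambda .
\]
\end{corollary}

\textbf{Remark on convex constraints.}
Suppose $\cC$ is convex and an algorithm as in Theorem~\ref{thm:lower} exists. Let $\eps'=2^{34}\eps\log_2(2m)$, and assume $\eps'\le1$. By Corollary~\ref{cor:convex}, Algorithm~\ref{alg:main} attains excess loss $\eps'\sigma^2$ for all $b$ with $\opt\le\sigma^2$, using $m\operatorname{polylog}(m/\eps)\log(1/\delta)$ queries. The overhead does not depend on $n$, $d$ or $D$.

\section{Conclusion and future work}

The sampling width improves the bounds obtained from outer ellipsoids, and it describes the non-adaptive query complexity of every design and compact constraint set up to logarithms, once rows may be repeated.

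Three questions remain. First, we do not know whether Theorem~\ref{thm:lower} holds with a constant loss in accuracy and a polylogarithmic loss in queries at the same time. Second, our results count queries only. The distributions behind Corollaries~\ref{cor:ellipsoid} and~\ref{cor:type} are explicit, but we give no efficient method for optimizing $p$ in general. Third, our lower bound does not cover adaptive algorithms, which could seek out the few nonzero grid values.

\appendix

\section{Proofs for width-informed sampling}\label{app:upper}

We begin with an approximate matrix multiplication bound that holds in any seminorm.

\begin{lemma}\label{lem:amm}
If $S$ has $m$ rows sampled from $p$, then for every $r\in\RR^n$ and nonempty bounded $U$,
\[
\EE\norm{S^\top Sr-r}_U\le3\,w_p(U)\norm r/\sqrt m .
\]
\end{lemma}

\begin{proof}
By symmetrization and Gaussian comparison, the left side is at most
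\[
\sqrt{2\pi}\ \EE\Big\lVert\frac1m\sum_{l=1}^mg_l\frac{r_{i_l}}{p_{i_l}}e_{i_l}\Big\rVert_U .
\]
Condition on the indices, and let $N_i$ count the occurrences of $i$. The vector inside the seminorm has the law of $G_{p,\nu}$ with $\nu_i^2=N_ir_i^2/(m^2p_i)$. Its expected seminorm is thus at most $\norm\nu\,w_p(U)$. Finally, $\EE\norm\nu^2=\norm r^2/m$.
\end{proof}

The next lemma defines $\textsc{Estimate}(s,\gamma;y,u)$. Its majority step is the device of Nemirovski and Yudin \cite{NY} for boosting confidence.

\begin{lemma}[Estimation]\label{lem:estimate}
Let $s,\gamma>0$ and $\delta\in(0,1/2)$. There is a random set of $O(\Gamma(s,\gamma)\log(1/\delta))$ queries, whose law depends only on $K,s,\gamma,\delta$, with the following property. From the answers and any fixed $y\in K$ and $u$ with $\dist(u,K)\le4s$, one can compute $u^+\in y+4sB$. If $\norm{b-y}\le4s$, then with probability at least $1-\delta$,
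\begin{equation}\label{eq:estimate}
|\ip{u^+-b}{z-z'}|\le2^{-8}\big(\psi_u(z)+\psi_u(z')+\gamma s^2\big)\qquad\text{for all }z,z'\in K .
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\sqrt{\Gamma(s,\gamma)}+\eta/2$. Choose $p$ so that every admissible $u$ has a set $U$ with $w_p(U)\le w$ and $sT(u,\gamma s^2)\subseteq U+\eta B$. Take such a $U$ for the given $u$, and let $r=b-y\in4sB$. It suffices to find $\hat r\in4sB$ with $\norm{\hat r-r}_U\le8\eta s$. Indeed, $u^+=y+\hat r$ then satisfies
\[
s\norm{u^+-b}_{T(u,\gamma s^2)}\le\norm{\hat r-r}_U+\eta\norm{\hat r-r}\le16\eta s=2^{-8}s .
\]

Suppose first that $w\le\eta$. Taking $\nu=e_i$ in the definition of $w_p$ gives $|t_i|\le\sqrt{\pi/2}\,\eta\sqrt{p_i}$ for all $t\in U$. Hence $U\subseteq2\eta B$, and $\hat r=0$ works without any queries.

Otherwise $\eta<w\le2\sqrt{\Gamma(s,\gamma)}$, so $m_0=\lceil900w^2/\eta^2\rceil=O(\Gamma(s,\gamma))$. Draw $O(\log(1/\delta))$ independent matrices $S_l$, each with $m_0$ rows sampled from $p$, and compute $r_l=S_l^\top S_lr$. By Lemma~\ref{lem:amm} and Markov's inequality, each satisfies $\norm{r_l-r}_U\le4\eta s$ with probability at least $0.9$. By Hoeffding's inequality, more than half do so with probability at least $1-\delta$.

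Let $\hat r$ be any point of $4sB$ within $\norm\cdot_U$-distance $4\eta s$ of more than half of the $r_l$, or $0$ if there is none. On the event above, $r$ is such a point. Two majorities intersect, so $\norm{\hat r-r}_U\le8\eta s$.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
Put $\tau=\gamma s^2$. Suppose that $\psi_u\le2\psi_b+34\tau$ on $K$ and that \eqref{eq:estimate} holds. If $y^+\in K$ is nearest to $u^+$, then
\[
\psi_b(y^+)\le\tau,\qquad \psi_{u^+}\le2\psi_b+\tau,\qquad \psi_b\le2\psi_{u^+}+2\tau .
\]
\end{lemma}

\begin{proof}
Since $\psi_{u^+}(y^+)=0$, equations \eqref{eq:gap} and \eqref{eq:estimate} give, for all $z\in K$,
\[
\big|\psi_{u^+}(z)-\psi_b(z)+\psi_b(y^+)\big|\le\tfrac1{64}\big(\psi_b(z)+\psi_b(y^+)\big)+\tfrac{69}{128}\tau .
\]
One direction reads
$\psi_{u^+}(z)+\frac{63}{64}\psi_b(y^+)\le\frac{65}{64}\psi_b(z)+\frac{69}{128}\tau$.
This proves the second claim, and taking $z$ nearest to $b$ proves the first. The other direction, with the first claim, gives $\frac{63}{64}\psi_b(z)\le\psi_{u^+}(z)+\frac{199}{128}\tau$, which implies the third.
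\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Allow failure probability $\delta/3$ in the first line of the algorithm, and $\delta/(3(j+2)^2)$ in round $j$ of each loop. These sum to less than $\delta$. Every call uses independent samples, and its inputs $y,u$ depend only on earlier calls. We may therefore apply Lemma~\ref{lem:estimate} conditionally on the past. Let $y^*\in K$ be nearest to $b$.

\emph{Initialization.}
We have $\dist(b,V)\le\sigma+\Delta$. Run Lemma~\ref{lem:cp} independently $O(\log(1/\delta))$ times. With probability at least $1-\delta/3$, more than half of the outputs are within $2(\sigma+\Delta)$ of $b$. Choose $y\in K$ within $3(\sigma+\Delta)$ of more than half of the outputs, or arbitrarily if this is impossible. On the good event $y^*$ is a valid choice, and every valid choice has
$\norm{y-b}\le5(\sigma+\Delta)\le4\cdot2^h\sigma$.

\emph{First loop.}
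If $s\ge\sigma$, $y\in K$ and $\norm{y-b}\le4s$, then for all $z\in K$,
\begin{equation}\label{eq:start}
\psi_y(z)=\norm{z-y}^2\le2\norm{z-b}^2+32s^2\le2\psi_b(z)+34s^2 .
\end{equation}
Suppose round $j$ starts with $\norm{y-b}\le4s$, where $s=2^j\sigma$. Lemma~\ref{lem:refine} applies with $u=y$ and $\gamma=1$. The new point has $\norm{y^+-b}^2\le\sigma^2+s^2$, and so $\norm{y^+-b}\le4\cdot2^{j-1}\sigma$. The loop therefore ends with $\norm{y-b}\le4\sigma$.

\emph{Second loop.}
Now $y$ is fixed and every surrogate lies in $y+4\sigma B$. Put $\tau_j=2^j\eps\sigma^2$. Since $\tau_k\ge\sigma^2$, inequality \eqref{eq:start} gives the hypothesis of Lemma~\ref{lem:refine} in round $k$. After round $j$ we have $\psi_u\le2\psi_b+\tau_j$, which implies the hypothesis in round $j-1$. The last round yields $\psi_b(A\hat x)\le\eps\sigma^2$, together with
\begin{equation}\label{eq:final}
\psi_u\le2\psi_b+\eps\sigma^2,\qquad \psi_b\le2\psi_u+2\eps\sigma^2 .
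\end{equation}

Summing the costs of the calls gives the query bound, and no query depends on a label. For the last claim, let $V$ be a point of $K$. Then $h+k+1=O(\Lambda)$, and every value of $\Gamma$ in the bound is at most $\Gamma^*(\sigma,\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
We select the scale in the manner of Lepski. Let $s_j=2^j\sigma$, and let $j_1=O(\Lambda)$ be the least $j\ge0$ with $s_j\ge3D/\eps$. For each $0\le j\le j_1$, run Algorithm~\ref{alg:main} at scale $s_j$, with accuracy $\eps/16$ and failure probability $\delta/(j_1+1)$. Let $u_j$ be the final surrogate, and put
$F_j=\{z\in K:\psi_{u_j}(z)\le\eps s_j^2/16\}$, a nonempty set. Choose the prediction $A\hat x$ in $F_j\cap\dots\cap F_{j_1}$, for the least $j$ that makes this intersection nonempty.

If $\opt>s_{j_1}^2$, every $z\in K$ has $\norm{z-b}^2\le(1+\eps/3)^2\opt\le(1+\eps)\opt$. Otherwise let $j_0$ be the least $j\ge0$ with $s_j^2\ge\opt$. With probability at least $1-\delta$, all runs with $j\ge j_0$ succeed. By \eqref{eq:final}, their sets $F_j$ all contain $y^*$, so the prediction lies in $F_{j_0}$. By \eqref{eq:final} again, its excess loss is at most $\eps s_{j_0}^2/4\le\eps\max\{\opt,\sigma^2\}$.
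\end{proof}

\section{Proofs for the improved explicit bounds}\label{app:explicit}

\begin{proof}[Proof of Corollary~\ref{cor:ellipsoid}]
We first show that $\Gamma(s,\gamma)\le170M_q(s,\gamma)$ for $0<\gamma\le2$. Let $\dist(u,K)\le4s$, and consider
\[
t=\frac{s(z-z')}{\Psi+\gamma s^2},\qquad \Psi=\psi_u(z)+\psi_u(z'),\qquad z,z'\in K .
\]
In general $\norm{z-u}\le\sqrt{\psi_u(z)}+4s$, so $\norm{z-z'}\le\sqrt{2\Psi}+8s$ and $\norm t\le(2\gamma)^{-1/2}+8/\gamma\le9/\gamma$. If $K$ is convex, the projection $y$ of $u$ onto $K$ satisfies $\norm{z-y}^2\le\psi_u(z)$. Then $\norm{z-z'}\le\sqrt{2\Psi}$ and $\norm t\le(2\gamma)^{-1/2}$. In both cases $\norm t^2\le81\gamma^{-q}$.

Write $t=\sum_jt_jv_j$ in the left singular vectors of $AQ^{-1/2}$. Containment in the ellipsoid gives $\sum_jt_j^2/\alpha_j^2\le4/(\gamma s)^2$. Let $\mathcal I$ be the index set of the sum $M=M_q(s,\gamma)$, and let $\beta_j$ be its terms. Then
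\[
\sum_{j\notin\mathcal I}t_j^2\le\eta^2,\qquad \sum_{j\in\mathcal I}t_j^2/\beta_j\le81+4=85 .
\]
So $U=\{\sum_{j\in\mathcal I}t_jv_j:\sum_{j\in\mathcal I}t_j^2/\beta_j\le85\}$ is admissible for every $u$. If $\mathcal I$ is empty, its width is zero. Otherwise choose $p$ with $p_i\ge\sum_{j\in\mathcal I}\beta_j(v_j)_i^2/(2M)$. For $\norm\nu\le1$,
\[
\EE\norm{G_{p,\nu}}_U^2=85\sum_i\frac{\nu_i^2}{p_i}\sum_{j\in\mathcal I}\beta_j(v_j)_i^2\le170M .
\]

Now apply Theorem~\ref{thm:upper} with $V=Ac+\operatorname{span}\{v_j:\alpha_j>\sigma\}$. Here $\dim V\le M_q(\sigma,\eps)$, $\Delta\le\sigma$ and $h\le2$. Also $2^k\eps\le2$, and
\[
M_q(2^j\sigma,1)\le M_q(\sigma,\eps),\qquad M_q(\sigma,2^j\eps)\le2^{-j}M_q(\sigma,\eps).
\]
The total cost is therefore $O(M_q(\sigma,\eps)\log(1/\delta))$. The remaining claims follow from $d_\lambda(A;Q)=\sum_j\alpha_j^2/(\alpha_j^2+\lambda)$, which decreases in $\lambda$, and from $\min\{1,x\}\le2x/(1+x)$.
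\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:type}]
Let $U$ be the image under $A$ of the ball of radius $2/(\gamma s)$ in the given norm. It contains $sT(u,\gamma s^2)$ for every $u$. Put $\Sigma=\sum_i\norm{a_i}_*^2$, and choose $p_i\ge\norm{a_i}_*^2/(2\Sigma)$. For $\norm\nu\le1$,
\[
\EE\norm{G_{p,\nu}}_U^2=\frac4{\gamma^2s^2}\,\EE\Big\lVert\sum_i\frac{g_i\nu_i}{\sqrt{p_i}}a_i\Big\rVert_*^2\le\frac{8\kappa\Sigma}{\gamma^2s^2}.
\]
This bounds $\Gamma(s,\gamma)$. Take $V$ to be a point in Theorem~\ref{thm:upper}. Each of the two sums is at most $8\kappa\Sigma(\eps\sigma)^{-2}\sum_{j\ge0}4^{-j}\log(j+2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $s\ge\sigma$ and $\dist(u,K)\le4s$, and let $y$ be the projection of $u$ onto $K$. The map $f(v)=y+(\sigma/s)(v-y)$ sends $K$ into itself, and $y$ is also the projection of $f(u)$. Thus $\dist(f(u),K)\le4\sigma$ and $\psi_{f(u)}(f(z))=(\sigma/s)^2\psi_u(z)$. It follows that $sT(u,\eps s^2)\subseteq\sigma T(f(u),\eps\sigma^2)$, which proves $\Gamma^*=\Gamma$.

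Next, suppose $K$ contains a ball of radius $\sigma$ centered at $u$, parallel to a subspace $E$ of dimension $r$. Then $\sigma T(u,\sigma^2)$ contains the sphere of radius $1/2$ in $E$. Let $P_E$ be the orthogonal projection onto $E$. For any $p$ and admissible $U$, the choice $\nu_i=\sqrt{p_i}$ and Jensen's inequality give
\[
w_p(U)\ge\EE\norm g_U\ge\EE\norm{P_Eg}_U\ge(\tfrac12-\eta)\EE\norm{P_Eg}\ge\sqrt r/3 .
\]
Hence $K$ contains no such ball when $r=\lfloor9\Gamma(\sigma,1)\rfloor+1$.

We finish with a classical argument on inner and outer radii (see \cite{Perelman}). If $\dim K<r$, let $V$ be the affine hull of $K$. Otherwise take an $r$-simplex of maximum volume in $K$. Its inradius is less than $\sigma$. The reciprocal of the inradius is the sum of the reciprocals of the $r+1$ heights, so some height is at most $(r+1)\sigma$. Let $V$ be the affine hull of the corresponding facet. By maximality, no point of $K$ is farther from $V$ than that height. In both cases $\dim V\le9\Gamma(\sigma,\eps)$ and $\Delta\le(9\Gamma(\sigma,\eps)+2)\sigma$. Apply Theorem~\ref{thm:upper}, where now $h+k+1=O(\Lambda')$.
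\end{proof}

\section{Proofs for lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Scaling $A$, $b$ and $\sigma$ together preserves $\Gamma$. We may thus assume $\sigma=2^{-11}=2\eta$, so that $s=16$. Put $\theta=512\eps$.

We first pass to an additive guarantee. Let $b$ be a response vector for $A^{(N)}$ with $\opt\le128$, and fix $f\in\RR^{nN}$ with $\norm f^2=128$. The vector $b'=(b+f,b-f)/\sqrt2$ satisfies
\[
\norm{A^{(2N)}x-b'}^2=\norm{A^{(N)}x-b}^2+128 ,
\]
so its optimum lies in $[s^2/2,s^2]$. One query to $b$ simulates a query to $b'$. We obtain a non-adaptive algorithm for $A^{(N)}$ with at most $m$ queries whose excess loss is at most $256\eps$, with probability at least $2/3$, whenever $\opt\le128$. We regard its output as a point $\hat z=A\hat x\in K$.

Index the rows of $A^{(N)}$ by $(i,l)\in[n]\times[N]$. Let $m_i$ be the expected number of queries to copies of row $i$, and fix a distribution $p$ with $p_i\ge m_i/(2m)$. Because the algorithm is non-adaptive, $p$ does not depend on the response vector. We use this $p$ in Definition~\ref{def:width}.

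Fix $u$ with $\dist(u,K)\le4\sigma\le1$, and let $y\in K$ be nearest to $u$. For $r\in B$ and $z\in K$, identity \eqref{eq:gap} gives
\begin{equation}\label{eq:perturb}
\psi_{u+r}(z)=\psi_{u+r}(y)+\psi_u(z)-2\ip r{z-y},\qquad 0\le\psi_{u+r}(y)\le4 .
\end{equation}
For $H\ge1$, define the symmetric convex body
\[
R_H=\Big\{r\in B:\ \sum_i\sqrt{p_i}\,|r_i|\le1/H\Big\}.
\]
By Cauchy--Schwarz, $R_1=B$. The rounding and counting in the next proof are in the spirit of Maurey's empirical method \cite{Pisier}.

\begin{lemma}[Short lists]\label{lem:lists}
For $1\le H\le\sqrt{41m}$, there is a finite set $L\subseteq K$ such that
\[
\log(2|L|)\le C\frac m{H^2}\log\frac m\eps,
\qquad \min_{z\in L}\psi_{u+r}(z)\le2\theta\quad\text{for all }r\in R_H .
\]
For $H=\sqrt{41m}$, one can take $L=\{y\}$.
\end{lemma}

\begin{proof}
\emph{Rounding.}
Fix $r\in R_H$. Independently for each $(i,l)$, round $r_i/(H\sqrt{p_i})$ without bias to its floor or ceiling $Z_{il}$. Then
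$\Var Z_{il}\le\EE|Z_{il}|=|r_i|/(H\sqrt{p_i})$. Put
\[
\xi_{il}=H\sqrt{p_i}\,Z_{il},\qquad \bar\xi_i=\frac1N\sum_l\xi_{il},\qquad b_{il}=\frac{u_i+\xi_{il}}{\sqrt N}.
\]
We have $\EE\xi_{il}=r_i$, $\sum_i\Var\xi_{il}\le1$ and $\sum_i\EE\xi_{il}^2\le2$. The queries are independent of $Z$, so the expected sum of $|Z_{il}|$ over queried positions is at most
$\sum_im_i|r_i|/(H\sqrt{p_i})\le2m/H^2$. By Markov's inequality, each of the following fails with probability at most $1/20$:
\[
\frac1N\sum_{i,l}\xi_{il}^2\le40,\qquad
\norm{\bar\xi-r}^2\le\frac{20}N,\qquad
\sum_{(i,l)\text{ queried}}|Z_{il}|\le\frac{40m}{H^2}.
\]
The first implies $\opt\le(1+\sqrt{40})^2\le128$. So with probability at least $2/3-3/20>1/2$, all three hold and the algorithm succeeds. The loss of $z\in K$ on $b$ is $\norm{z-u-\bar\xi}^2$ plus a term independent of $z$. On this event, therefore, $\psi_{u+\bar\xi}(\hat z)\le256\eps$. Applying \eqref{eq:gap} with $z'$ nearest to $u+r$ gives
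\[
\psi_{u+r}(\hat z)\le256\eps+2D\sqrt{20/N}\le\theta .
\]

\emph{Counting.}
Once the algorithm's random seed $\omega$ is fixed, its output is determined by the queried integers $Z_{il}$. Let $L_\omega$ be the set of outputs over all integer answer vectors of $\ell_1$ norm at most $40m/H^2$. Each such vector is a sum of $\lfloor40m/H^2\rfloor$ terms from $\{0,\pm e_1,\dots,\pm e_m\}$, so
\[
|L_\omega|\le P:=(2m+1)^{40m/H^2}.
\]
The set $L_\omega$ does not depend on $r$, and we have shown that
\begin{equation}\label{eq:randomlist}
\PP_\omega\Big[\min_{z\in L_\omega}\psi_{u+r}(z)\le\theta\Big]>\frac12\qquad\text{for every }r\in R_H .
\end{equation}

If $H^2=41m$, then $L_\omega$ is a single point. Applying \eqref{eq:randomlist} to $r$ and $-r$ yields one $z$ with $\psi_{u+r}(z)\le\theta$ and $\psi_{u-r}(z)\le\theta$. Adding the two instances of \eqref{eq:perturb} gives $\psi_{u+r}(y)\le2\theta$. This proves the last claim.

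\emph{One list for all $r$.}
If $\psi_{u+r}(z)\le\theta\le256$, then $\norm{z-y}\le\sqrt{260}+2\le20$. Define a distribution $\mu$ on $K$ as follows. Draw $\omega$, draw a uniform element of $L_\omega$, and replace it by $y$ if its distance from $y$ exceeds $20$. Let $\phi$ equal $1$ on $(-\infty,\theta]$ and $0$ on $[2\theta,\infty)$, and be linear in between. By \eqref{eq:randomlist},
$\EE_\mu\phi(\psi_{u+r}(z))\ge1/(2P)$ for every $r\in R_H$.

Draw $z_1,\dots,z_{n_0}$ independently from $\mu$, where $n_0=\lceil(P/\eps)^2\rceil$. Symmetrization, contraction and \eqref{eq:perturb} give
\begin{align*}
\EE\sup_{r\in R_H}\Big(\EE_\mu\phi(\psi_{u+r}(z))-\frac1{n_0}\sum_l\phi(\psi_{u+r}(z_l))\Big)
&\le\frac2{n_0\theta}\,\EE\sup_{r\in R_H}\sum_l\zeta_l\psi_{u+r}(z_l)\\
&\le\frac2{n_0\theta}\Big(4\,\EE\Big|\sum_l\zeta_l\Big|+2\,\EE\Big\lVert\sum_l\zeta_l(z_l-y)\Big\rVert\Big)\\
&\le\frac{88}{\theta\sqrt{n_0}}<\frac1{2P}.
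\end{align*}
The terms $\zeta_l\psi_u(z_l)$ drop out because they have mean zero and do not involve $r$. For some realization, then, $\sum_l\phi(\psi_{u+r}(z_l))>0$ for all $r\in R_H$. Take $L=\{z_1,\dots,z_{n_0}\}$. The size bound follows from $m/H^2\ge1/41$ and $\eps\le1/2$.
\end{proof}

We now chain the lists.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0\le j\le J$, let $H_j=(41m)^{j/(2J)}$ and let $L_j$ be the corresponding list, with $L_J=\{y\}$. Define the norms
$|v|_j=\max_{r\in R_{H_j}}\ip rv$. Then $|\cdot|_0$ is the Euclidean norm. The unit ball of $|\cdot|_j$ is the polar of $R_{H_j}$, namely
\begin{equation}\label{eq:polar}
\conv(X_j\cup B)\subseteq X_j+B,\qquad X_j=\{v:\ |v_i|\le H_j\sqrt{p_i}\text{ for all }i\}.
\end{equation}

\emph{One step.}
Fix $j$ and $z\in K$. Since $\psi_{u+r}(z)\ge0$, Lemma~\ref{lem:lists} and \eqref{eq:gap} imply
\[
\max_{r\in R_{H_j}}\ \min_{z'\in L_j}\ \big[\psi_u(z')-\psi_u(z)+2\ip r{z-z'}\big]\le2\theta .
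\]
The bracket is affine in $r$. By the minimax theorem, there is a distribution $\pi_{j,z}$ on $L_j$ under which its expectation is at most $2\theta$ for all $r\in R_{H_j}$. With $v_j(z)=z-\EE_{z'\sim\pi_{j,z}}z'$, this says
\begin{equation}\label{eq:step}
2|v_j(z)|_j\le\psi_u(z)-\EE_{z'\sim\pi_{j,z}}\psi_u(z')+2\theta .
\end{equation}

\emph{Telescoping.}
Start a Markov chain at $z_{-1}=z$, and draw $z_j\sim\pi_{j,z_{j-1}}$ for $j=0,\dots,J$. It ends at $z_J=y$. Summing the increments and the inequalities \eqref{eq:step} gives
\begin{equation}\label{eq:telescope}
z-y=\sum_{j=0}^J\EE\,v_j(z_{j-1}),\qquad
\sum_{j=0}^J\EE\,|v_j(z_{j-1})|_j\le\tfrac12\psi_u(z)+(J+1)\theta .
\end{equation}
For $1\le j\le J$ and $z'\in L_{j-1}$, use \eqref{eq:polar} to choose $f_{j,z'}\in X_j$ with
$v_j(z')\in|v_j(z')|_j\,(f_{j,z'}+B)$. Let $W$ be the convex hull of all the vectors $\pm f_{j,z'}$. It does not depend on the starting point $z$. The set $W+B$ is convex and symmetric, and $v_0(z)\in|v_0(z)|_0B$. Hence \eqref{eq:telescope} yields
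\[
z-y\in\big(\tfrac12\psi_u(z)+(J+1)\theta\big)(W+B)\qquad\text{for all }z\in K .
\]
Subtracting two such inclusions gives
\[
z-z'\in\tfrac12\big(\psi_u(z)+\psi_u(z')+4(J+1)\theta\big)(W+B).
\]
For $\eps'=2^{34}J\eps$ we have $\eps'\sigma^2=8J\theta\ge4(J+1)\theta$. Since $\sigma/2=\eta$, we conclude that
\[
\sigma T(u,\eps'\sigma^2)\subseteq\eta W+\eta B .
\]

\emph{The width of $W$.}
For $\norm\nu\le1$, the Gaussian variable $\ip{G_{p,\nu}}{f_{j,z'}}$ has variance at most $H_j^2$. By Lemma~\ref{lem:lists}, the identity $H_j^2/H_{j-1}^2=(41m)^{1/J}$, and $J\le\log_2(2m)$,
\[
\rho:=\max_{1\le j\le J}2H_j^2\log(2J|L_{j-1}|)\le Cm^{1+1/J}\log(m/\eps).
\]
For $x\ge1$, a union bound gives
\[
\PP\big[\norm{G_{p,\nu}}_W^2>x\rho\big]\le\sum_{j=1}^J2|L_{j-1}|\,(2J|L_{j-1}|)^{-x}\le2^{1-x}.
\]
Integrating shows that $w_p(W)^2\le3\rho$. The same $p$ serves every admissible $u$, so taking $U=\eta W$ in Definition~\ref{def:width} proves $\Gamma(\sigma,\eps')\le Cm^{1+1/J}\log(m/\eps)$.
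\end{proof}

\subsection{Proof of Corollary~\ref{cor:character}}

\begin{lemma}\label{lem:repeat}
Replacing $A$ by $A^{(N)}$ does not increase $\Gamma(\sigma,\eps)$.
\end{lemma}

\begin{proof}
Let $\iota z=(z,\dots,z)/\sqrt N$. This map is an isometry, and $A^{(N)}\cC=\iota K$. For $u\in\RR^{nN}$ and $\bar u=\iota^\top u$, Pythagoras' theorem gives $\dist(\bar u,K)\le\dist(u,\iota K)$ and $\psi_u(\iota z)=\psi_{\bar u}(z)$. So if $U$ is admissible for $\bar u$, then $\iota U$ is admissible for $u$. Give each copy of row $i$ probability $p_i/N$, and call this distribution $p'$. Then
\[
\ip{G_{p',\nu}}{\iota t}=\sum_i\frac{t_i}{\sqrt{p_i}}\sum_lg_{il}\nu_{il}.
\]
The inner sums are independent Gaussians whose variances add up to $\norm\nu^2$. Hence $w_{p'}(\iota U)=w_p(U)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:character}]
For the upper bound, apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:repeat} at scale $s\ge\sigma$, with accuracy $\eps/2$ and $\delta=1/3$. The excess loss is at most $\eps s^2/2\le\eps\,\opt$. For the lower bound, apply Theorem~\ref{thm:lower} at every scale $\sigma'\ge\sigma$, with $m=m^*$ and $J=\lfloor\log_2(2m^*)\rfloor$. Then $m^{1/J}\le2$, and the claim follows because $\Gamma$ is non-increasing in its second argument.
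\end{proof}

\end{document}
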